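# Finitely many sign changes in an entropy-like proximal algorithm and in the Physarum dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an entropy-like proximal algorithm for minimizing $\sum_i c_i|q_i|$ subject to $Aq=b$, where $A$ has full row rank, $b\neq0$ and $c>0$. With the kernel $s-\ln s-1$, the algorithm is the implicit Euler scheme of the undirected Physarum dynamics. Bonifaci, Mehlhorn and Varma asked whether the flow directions of this dynamics can change infinitely often. We prove that the number of changes is finite, with a bound that depends on $(A,b,c)$ but not on the positive starting point. The same holds for the algorithm with the Kullback–Leibler kernel and parameters in a compact subinterval of $(0,\infty)$, with a bound depending also on that interval. In these two cases, without uniqueness or nondegeneracy assumptions, the flows converge to a solution and the multipliers converge to the lexicographically minimal dual solution. We also construct networks on which the dynamics reverses an edge exponentially many times.

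**Key words.** Proximal algorithm, entropy-like distance, Physarum dynamics, non-oscillation, o-minimality.

## 1 Introduction

An entropy-like proximal algorithm [13] minimizes a function $f$ of nonnegative variables through the iteration

$$x^k\in\operatorname*{argmin}_x\{f(x)+\mu_kd(x,x^{k-1})\},\qquad d(x,y)=\sum_{i=1}^n c_iy_i\varphi(x_i/y_i),\tag{1}$$

with parameters $\mu_k>0$ and weights $c_i>0$. The two classical kernels are Eggermont's kernel $\varphi_1(s)=s-\ln s-1$ [7] and the Kullback–Leibler kernel $\varphi_2(s)=s\ln s-s+1$. For $\varphi_1$, Chen and Pan [3] proved that the iterates converge when $f$ is differentiable and quasi-convex with a nonempty bounded solution set. Their argument rests on Fejér convergence. Such arguments produce a limit, but do not tell whether the coordinates that tend to zero settle down or keep oscillating. Under linear constraints these coordinates matter, because their ratios determine the multipliers.

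We study this question for the problem

$$\min\ \sum_{i=1}^n c_i|q_i|\quad\text{s.t.}\quad Aq=b,\tag{2}$$

which includes undirected shortest paths, transshipment and basis pursuit. We apply (1) to the cost of a capacity vector $x$, reserving room for a flow $q$ at each step:

$$(x^k,q^k)=\operatorname*{argmin}_{x,q}\big\{c^Tx+\mu_kd(x,x^{k-1})\ :\ x\ge\theta_kx^{k-1}+(1-\theta_k)|q|,\ Aq=b\big\}.\tag{3}$$

Here $\varphi'(\theta_k)=-1/\mu_k$, so that $\theta_kx^{k-1}$ is the unconstrained proximal point. For the kernel $\varphi_1$ of [3], Lemma 2.1 shows that (3) is exactly the implicit Euler scheme, with stepsize $1/\mu_k$, of

$$\frac{dx}{dt}=|q(x)|-x,\tag{4}$$

where, with $a_i$ denoting the columns of $A$,

$$p(x)=\big(A\operatorname{diag}(x_i/c_i)A^T\big)^{-1}b,\qquad g_i(x)=a_i^Tp(x)/c_i,\qquad q_i(x)=x_ig_i(x).$$

System (4) is the Physarum dynamics of Tero, Kobayashi and Nakagaki [14]. On a graph, $q(x)$ is an electrical flow and $p(x)$ is its potential.

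Bonifaci, Mehlhorn and Varma [2] proved that (4) is attracted to the set of shortest-path flows, and Becker et al. [1] extended this to general matrices. Three questions were left in [2, Sections 1 and 3]:

1. Can flow directions change infinitely often?
2. Does every network at least *stabilize*, in the sense that the potential difference across each edge either tends to zero or eventually keeps its sign?
3. Does the trajectory converge to a single point when the optimum is not unique?

Their results on potentials and decay rates assume stabilization, which they established for series-parallel graphs and the Wheatstone graph. To our knowledge, the first two questions have remained open.

The purpose of this paper is to answer all three questions for every $A$ of full row rank, $b\ne0$ and $c>0$. Theorem 3.4 bounds the number of sign changes of the flow independently of the positive starting point. Theorem 3.6 identifies the limit of the potentials and the exact decay rate of each coordinate. Both theorems also hold for algorithm (3) with $\varphi_2$ and with $\mu_k$ bounded away from $0$ and $\infty$. Proposition 4.1 shows that no bound polynomial in $n$ is possible for (4).

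The closest earlier results concern systems without the absolute value. For the directed dynamics, Ito et al. [8] studied the convergence of flows and potentials, and Straszak and Vishnoi [11] identified feasible trajectories with entropy barrier paths. In linear programming, lexicographic limits appear for the exponential penalty path [4] and the modified barrier method [9], and dual convergence of Bregman proximal methods is proved in [5]. Sussmann [12] bounded the switchings of piecewise analytic systems on compact sets and bounded time intervals. Here time is unbounded, trajectories approach a boundary where $p(x)$ need not extend continuously, and each reversal changes the entropy path being followed.

Throughout, products, quotients, signs and scalar functions of vectors are componentwise. The norm $\|\cdot\|$ is the maximum norm, and $v_J$ is the restriction of $v$ to an index set $J$. A real function *changes sign $l$ times* if it takes nonzero values of alternating signs at $l+1$ increasing times. Constants $C$, the symbol $O(\cdot)$ and the phrase "boundedly many" refer to bounds that do not depend on the starting point.

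## 2 Preliminaries

In this section we reduce (3) and (4) to a common form. We always assume (A1), and we use (A2) for the results on the algorithm.

**(A1)** $A\in\mathbb R^{m\times n}$ has rank $m$, and $b\neq0$, $c>0$, $x^0>0$.

**(A2)** $\varphi=\varphi_2$ and $0<\hat\mu\le\mu_k\le\bar\mu$ for all $k$.

Replacing $a_i,x_i,q_i$ by $a_i/c_i,\ c_ix_i,\ c_iq_i$ changes neither $p$, $g$ nor any sign. In the proofs of Sections 2 and 3 we therefore take all $c_i=1$.

**Lemma 2.1** *Let $\varphi$ be $\varphi_1$ or $\varphi_2$. Then (3) has a unique solution, and there is a unique $p^k$ such that $g^k:=(A^Tp^k)/c$ satisfies*

$$x^k=\theta_kx^{k-1}+(1-\theta_k)|q^k|,\quad \operatorname{sgn}g^k=\operatorname{sgn}q^k,\quad |g^k|=1+\mu_k\varphi'(x^k/x^{k-1}).\tag{5}$$

*If $\varphi=\varphi_1$, then $q^k=q(x^k)$ and $\mu_k(x^k-x^{k-1})=|q(x^k)|-x^k$.*

**Proof.** The $i$th term of the objective is strictly convex and coercive, with its minimum at $\theta_kx_i^{k-1}$. Hence, for fixed $q$, the best $x$ makes the inequality in (3) an equality. After this substitution the objective is a coercive, strictly convex $C^1$ function of $q$, and its Lagrange condition gives (5).

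For $\varphi_1$ we have $\theta_k=\mu_k/(1+\mu_k)$, and (5) yields $|q^k|=x^k+\mu_k(x^k-x^{k-1})=x^k|g^k|$. Thus $q^k=x^kg^k$, and $Aq^k=b$ gives $p^k=p(x^k)$. □

Put

$$\mathcal A=\{A^Tp: b^Tp=1\},\qquad V=\{A^Tp:b^Tp=0\},$$

and fix $a\in\mathcal A$. Note that $0\notin\mathcal A$. For $w>0$, let $P_w$ be the orthogonal projection onto $V$ for the inner product $\sum_iw_iv_iv_i'$. Then

$$u(w):=(\mathrm{Id}-P_w)a$$

minimizes $\sum_iw_iv_i^2$ over $v\in\mathcal A$. It is characterized by $u\in\mathcal A$ and $wu\perp V$, and it is unchanged when $w$ is multiplied by a positive scalar. Define also

$$\Lambda(w,\rho)=\sum_{i<j}|\rho_i-\rho_j|\frac{w_iw_j}{(w_i+w_j)^2}.$$

This is a seminorm in $\rho$, bounded by $C\|\rho\|$. It changes by a factor of at most $e^{4s}$ when $\ln w$ changes by at most $s$. If $\dot w=\rho w$, its terms are the absolute values of the derivatives of $w_i/(w_i+w_j)$.

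**Lemma 2.2** *For any subspace $V$ there is a constant $C$ such that, for all $w>0$,*

(a) $\|P_w\|\le C$ *and* $|(P_w)_{ij}|\le Cw_j/w_i$;

(b) $\|P_w\operatorname{diag}(\rho)(\mathrm{Id}-P_w)\|\le C\Lambda(w,\rho)$;

(c) *if $\dot w=\rho w$, then* $\dot P_w=P_w\operatorname{diag}(\rho)(\mathrm{Id}-P_w)$.

**Proof.** (a) The uniform bound is the theorem of Stewart [10] and Todd [15]. The second bound follows from $w_i(P_w)_{ij}=w_j(P_w)_{ji}$.

(b) Assume $w_1\ge\dots\ge w_n$, and let $H_k$ be the projection on the first $k$ coordinates. We have
$$\operatorname{diag}(\rho)=\rho_n\mathrm{Id}+\sum_{k<n}(\rho_k-\rho_{k+1})H_k.$$
So it suffices to show that $v=P_wH_kf$ satisfies $\|v\|\le C(w_{k+1}/w_k)\|f\|$ whenever $P_wf=0$.

Since $v=-P_w(\mathrm{Id}-H_k)f$, part (a) gives this bound for $H_kv$. Choose $\hat v\in V$ with $H_k\hat v=H_kv$ and $\|\hat v\|\le C\|H_kv\|$. The vector $v$ is $w$-orthogonal to $V'=V\cap\ker H_k$, and $v-\hat v\in V'$. Part (a) for $V'$ now gives $\|v\|\le C\|\hat v\|$.

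(c) Differentiate $P_w=B(B^TWB)^{-1}B^TW$, where $W=\operatorname{diag}(w)$ and the columns of $B$ form a basis of $V$. □

In particular, $u(w)$ is bounded, and $\dot u=-P_w(\rho u)$ when $\dot w=\rho w$. From now on a dot denotes differentiation in a new time variable $\tau$.

**Definition 2.3** *For $\sigma\in\{-1,0,1\}^n$, a $\sigma$-path is a positive solution of $\dot w=\sigma\,u(w)\,w$.*

These paths exist for all $\tau\in\mathbb R$ because $u$ is bounded.

A set or map is *definable* if it is described by a first-order formula over the ordered real field with exponentiation and real constants. This structure is o-minimal [17]. We use the following consequence of cell decomposition and uniform finiteness [6, Chapter 3]. Given finitely many definable functions of $\tau\in\mathbb R$ and of parameters, there is an integer $K$ such that, for every parameter value, $\mathbb R$ splits into at most $K$ intervals on which each function is monotone and has constant sign. Single points count as intervals.

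**Lemma 2.4** *Along $\sigma$-paths, the map $(w(0),\tau)\mapsto w(\tau)$ is definable.*

**Proof.** Let $z=\int_0^\tau u$ and $\psi_i(s)=\int_0^se^{\sigma_i\xi}d\xi$. Then $w=w(0)e^{\sigma z}$. Integrating $u\in\mathcal A$ and $wu\perp V$ gives

$$z\in\tau a+V,\qquad \big(w_i(0)\psi_i(z_i)\big)_i\perp V.\tag{6}$$

Two solutions of (6) satisfy $\sum_iw_i(0)(\psi_i(z_i)-\psi_i(z_i'))(z_i-z_i')=0$, so they coincide. Thus the definable conditions (6) determine $z$. □

**Definition 2.5** *A step is a positive solution of $\dot w=\rho w$ on a compact interval of positive length, where either*

(P) $\rho=|u(w)|$, *or*

(D) $\rho=\sigma u(w)$ *for a constant $\sigma\in\{-1,1\}^n$, and $\sigma\int u\ge0$, the integral being over the whole interval.*

*Fix $\Delta\ge1$. A regular path is a concatenation of a sequence of steps covering $[0,\infty)$. All steps have length at most $\Delta$, and those starting at a time $\tau\ge1$ have length at least $1/\Delta$.*

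Constants below may depend on $\Delta$. On every step $|\rho|=|u|$, and $\rho_i=|u_i|$ if $u_i$ does not change sign on that step. Along a concatenation of steps, define

$$F=\sum_iw_iu_i^2,\qquad t(\tau)=\ln\Big(1+\int_0^\tau F\Big),\qquad E=\frac{d\tau}{dt}=\frac{e^t}{F}.\tag{7}$$

**Lemma 2.6** (a) *The solution of (4) exists for all $t\ge0$. It satisfies $x=e^{-t}w$ and $g(x)=Eu$, where $w$ is the regular path from $x^0$ with unit steps of type (P).*

(b) *Assume (A2) and put $t_k=\sum_{j\le k}1/\mu_j$. There is a concatenation of steps of type (D) on intervals $[\tau_{k-1},\tau_k]$, with $\tau_0=0$, such that*

$$t(\tau_k)=t_k,\qquad w(\tau_k)=e^{t_k}x^k,\qquad g^k=\mu_k\int_{\tau_{k-1}}^{\tau_k}u.$$

*After its first step is removed, it is a regular path, with $\Delta$ depending only on $A,b,c,\hat\mu,\bar\mu$.*

**Proof.** (a) Every solution of $Aq=b$ is orthogonal to $V$. Hence $u(x)=g(x)/b^Tp(x)$ and $\sum_ix_iu_i^2=1/b^Tp(x)$. Along the path, $w$ is nondecreasing, so $F\ge F(0)>0$ and $t(\tau)\to\infty$. For $x=e^{-t}w$ we obtain $E=b^Tp(x)$ and $dx/dt=x(E|u|-1)$, which is (4).

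(b) Put $w^k=e^{t_k}x^k$ and $z=g^k/\mu_k$, and choose $\sigma\in\{-1,1\}^n$ with $\sigma q^k\ge0$. Since $\theta_k=e^{-1/\mu_k}$, (5) becomes

$$w^k=w^{k-1}e^{\sigma z},\qquad \sigma(w^k-w^{k-1})=(e^{t_k}-e^{t_{k-1}})q^k.\tag{8}$$

Also $z\in L_ka+V$, where $L_k=b^Tp^k/\mu_k=\langle q^k,g^k\rangle/\mu_k>0$. Thus $z$ solves (6). The $\sigma$-path from $w^{k-1}$ therefore reaches $w^k$ in time $L_k$, with $\int u=z$. Pairing the second identity in (8) with $a$ and using $\langle a,wu\rangle=F$ gives $t(\tau_k)=t_k$.

We next bound $L_k$ from above. Each $q^k$ equals $Dg^k$ for a positive vector $D$, so it is the solution of $Aq=b$ of least $1/D$-weighted norm. By Lemma 2.2(a) for $\ker A$, we have $\|q^k\|\le C$. For $k\ge2$, (5) gives $|q^{k-1}|\le Cx^{k-1}$ and $x^{k-1}|g^k|\le C|q^k|$. Hence

$$(b^Tp^k)^2=\langle q^{k-1},g^k\rangle^2\le C\sum_i|q_i^{k-1}|(g_i^k)^2\le C\,b^Tp^k,$$

and $L_k\le C$.

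Finally, $\dot F=\sum_i\rho_iw_iu_i^2$, so $|\dot F|\le CF$. Thus $t$ stays bounded on bounded $\tau$-intervals, and $\tau_k\to\infty$. Moreover $\dot E\ge1-CE$, so $E$ is bounded below by a positive constant for $\tau\ge1$. Since $t_k-t_{k-1}\ge1/\bar\mu$, this bounds $L_k$ from below when $\tau_{k-1}\ge1$. □

The definitions of $u(w)$ and of a step make sense for any affine subspace in place of $\mathcal A$. We need the next lemma in that generality.

**Lemma 2.7** *For a step on $[0,L]$, let $Q=\sum_iw_iu_i^2/\sum_iw_i$. Then $Q(L)\ge Q(0)$. If equality holds, then $u$ is constant on the step and all $|u_i|$ are equal.*

**Proof.** For type (P), orthogonality gives $\sum_iw_iu_i\dot u_i=0$, and therefore

$$\dot Q=\Big(\sum_iw_i\Big)^{-2}\sum_{i<j}w_iw_j(|u_i|-|u_j|)(u_i^2-u_j^2)\ge0.$$

If $\dot Q\equiv0$, all $|u_i|$ are equal. Then $w$ changes only by a scalar factor, and $u$ is constant.

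For type (D), let $z=\int_0^Lu$ and $s=|z|$. Then $w(L)=w(0)e^s$, and $z/L$ lies in the affine subspace. If $z=0$, then $u\equiv0$. Otherwise let $\mathbb E$ denote the average over coordinates with weights $w(L)$, and put $D=(1-e^{-s})/s$, with value $1$ at $s=0$. The vector $\int_0^Lwu=w(L)Dz$ is orthogonal to $u(L)-z/L$. Hence

$$(\mathbb E[Ds^2])^2=L^2(\mathbb E[Dz\,u(L)])^2\le L^2Q(L)\,\mathbb E[D^2s^2]\le L^2Q(L)\,\mathbb E[D]\,\mathbb E[Ds^2].$$

The last step is Chebyshev's sum inequality, since $D$ decreases and $Ds^2$ increases with $s$. Consequently

$$L^2Q(L)\ge\frac{\mathbb E[Ds^2]}{\mathbb E[D]}\ge\frac{\mathbb E[e^{-s}s^2]}{\mathbb E[e^{-s}]}\ge L^2Q(0).$$

The last inequality is the minimality of $u(0)$. The middle one holds because $De^s$ is strictly increasing, and it is strict unless all $s_i$ are equal. In that case $w(0)z$ is a multiple of $\int_0^L wu$, so $u(0)=z/L$. Uniqueness for the differential equation then gives $w(\tau)=e^{s_1\tau/L}w(0)$. □

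## 3 Main results

We first split a regular path into boundedly many intervals on which each $u_i$ either keeps its sign or has a bounded integral of its absolute value (Lemmas 3.1 and 3.2). We then rule out repeated small oscillations by comparison with $\sigma$-paths (Lemma 3.3).

We start with limits of $u(w)$, which are the layered least squares solutions of Vavasis and Ye [16]. Suppose that all ratios $w_i^k/w_j^k$ converge in $[0,\infty]$. Group the indices whose ratios have finite positive limits into *blocks* $B_1,B_2,\dots$, heaviest first. Let $\omega_i$ be the limit of $w_i^k$ divided by the total weight of its block. Then $u(w^k)\to U$, where

$$U_{B_j}\ \text{ minimizes }\sum_{i\in B_j}\omega_iv_i^2\ \text{ over }\ \mathcal B_j=\{v_{B_j}:v\in\mathcal A,\ v=U\text{ on }B_1\cup\dots\cup B_{j-1}\}.\tag{9}$$

Indeed, $u(w^k)$ is bounded. For $v\in V$ vanishing on the earlier blocks, divide $\langle w^ku(w^k),v\rangle=0$ by the weight of $B_j$ and pass to a limit. This shows that every accumulation point satisfies (9), which determines $U$.

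If $|U_i|$ is constant on each of $B_1,\dots,B_j$, then $U$ has only finitely many possible values on these blocks. This follows by induction on $j$. If $0\in\mathcal B_j$, then $U_{B_j}=0$. Otherwise each line spanned by a vector of signs $\pm1$ meets $\mathcal B_j$ at most once.

Let $\mathcal S$ be the finite set of numbers $U_i^2$, $i\in B_j$, arising in this way. Let $\mathcal U\subset\mathcal A$ be the finite set of limits for which $|U_i|$ is constant on every block. Writing $\Lambda_0(w)=\Lambda(w,|u(w)|)$ and passing to subsequences, we obtain

$$\operatorname{dist}(u(w),\mathcal U)\to0\quad\text{as}\quad\Lambda_0(w)\to0.\tag{10}$$

**Lemma 3.1** *Fix $\varepsilon>0$. Call a step of a regular path bad if it starts at a time $\tau\ge1$ and $\Lambda_0\ge\varepsilon$ somewhere on it. A regular path has boundedly many bad steps.*

**Proof.** A *run* is a finite string of consecutive steps of one regular path, all starting at times $\tau\ge1$. Suppose there are runs $R_k$ whose numbers of bad steps tend to infinity.

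Choose one step from each of infinitely many $R_k$, and shift it to start at time $0$. Pass to a subsequence with the same type and the same $\sigma$, with lengths tending to some $L>0$, and with convergent ratios of initial weights. Since $\rho$ is bounded, the blocks are the same at all times. Divide each weight by the initial weight of its block. As $\dot u$ is also bounded, the Arzelà–Ascoli theorem gives uniform limits $\omega(\tau)$ and $U(\tau)$ on $[0,L]$. They satisfy (9), and either $\dot\omega=|U|\omega$, or $\dot\omega=\sigma U\omega$ with $\sigma\int U\ge0$.

We call this a *limit step*. A block is *steady* if, on that block, $U$ is constant in time and all $|U_i|$ are equal. We show by induction on $r$ that the runs can be chosen, still with numbers of bad steps tending to infinity, so that

$(H_r)$ in every limit step, each block containing one of the $r$ heaviest coordinates is steady.

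The statement $(H_0)$ is vacuous. Assume $(H_r)$ with $r<n$. Let $Q_r(w)$ be the $w$-weighted mean of $u_i^2$ over the $n-r$ lightest coordinates, with ties broken by index. In a limit step, let $B_j$ be the block containing the $(r+1)$st heaviest coordinate. Then $Q_r$ converges to

$$\bar Q=\sum_{i\in B_j}\omega_iU_i^2\Big/\sum_{i\in B_j}\omega_i.$$

This is immediate if $B_j$ begins at position $r+1$. Otherwise it holds because $B_j$ is steady by $(H_r)$.

The earlier blocks are steady, so $\mathcal B_j$ does not depend on time, and $\omega_{B_j}$ is a step for $\mathcal B_j$. Lemma 2.7 gives

$$\bar Q(L)\ge\bar Q(0),\quad\text{with equality only if $B_j$ is steady and }\bar Q(0)\in\mathcal S.\tag{11}$$

Hence, for fixed $\alpha\notin\mathcal S$ and all large $k$, no step of $R_k$ starts with $Q_r\ge\alpha$ and ends with $Q_r<\alpha$.

Given an integer $l$, cut the bounded range of $Q_r$ into finitely many cells of length at most $1/l$, using cut points outside $\mathcal S$. For large $k$, the cell containing $Q_r$ at successive step endpoints of $R_k$ never moves down. Delete the steps at which it moves up. The number of deleted steps, and hence of remaining runs, has a bound independent of $k$. For some large $k=k_l>k_{l-1}$, one remaining run $R_l'$ therefore has at least $l$ bad steps.

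The runs $R_l'$ still satisfy $(H_r)$, and each of their limit steps has $\bar Q(L)=\bar Q(0)$. By (11) they satisfy $(H_{r+1})$.

Under $(H_n)$, the function $\Lambda_0$ tends to zero uniformly along every sequence defining a limit step. Choosing bad steps gives a contradiction. □

**Lemma 3.2** *There is $\varepsilon>0$ with the following property. If $\Lambda_0<\varepsilon$ on a union $I$ of consecutive steps, then some $u^*\in\mathcal U$ satisfies*

$$\int_I\|u-u^*\|\le C,$$

*and $\operatorname{sgn}u_i=\operatorname{sgn}u_i^*$ on $I$ whenever $u_i^*\ne0$.*

**Proof.** Choose $\kappa>0$ such that, for each $u^*\in\mathcal U$, distinct numbers among $0,|u_1^*|,\dots,|u_n^*|$ differ by at least $2\kappa$. Let $\delta<\kappa/4$ be small. By (10) and continuity, there is $\varepsilon\le\delta$ such that $v=u-u^*\in V$ satisfies $\|v\|\le\delta$ on $I$, for a single $u^*\in\mathcal U$. This proves the assertion about signs. For the integral bound we may assume that $I$ is compact.

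Put $\gamma=|u^*|$. Then

$$\|\rho-\gamma\|\le\|v\|,\qquad \rho u=\gamma u+\gamma v+O(\|v\|^2).\tag{12}$$

Let $\eta$ be the sum of $w_iw_j/(w_i+w_j)^2$ over the pairs with $\gamma_i\ne\gamma_j$. For such a pair, $\rho_i-\rho_j$ keeps its sign and has modulus at least $\kappa$. Integrating the derivative of $w_i/(w_i+w_j)$ gives $\int_I\eta\le n^2/\kappa$. Such a pair also has $w_i\neq w_j$ throughout $I$, because $\Lambda_0<\kappa/4$.

Sort the indices by decreasing weight at the start of $I$. Group maximal consecutive strings with equal $\gamma_i$. Let $H_j$ be the coordinate projection on the $j$th group, and let $\gamma^{(j)}$ be its common value. The groups keep their order on $I$, and the ratio of a weight in a later group to one in an earlier group is at most $4\eta$. Since $P_wu=0$, Lemma 2.2 gives

$$P_wH_ju=O(\eta),\qquad H_jP_wH_l=O(\eta)\quad(l>j).\tag{13}$$

Insert (12) and (13) in $\dot v=-P_w(\rho u)$ and use $P_wv=v$. This yields

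$$H_j\dot v=-\gamma^{(j)}H_jv+O\Big(\eta+\|v\|^2+\sum_{l<j}\|H_lv\|\Big).$$

If $\gamma^{(j)}>0$, variation of constants gives

$$\int_I\|H_jv\|\le C\Big(1+\delta\int_I\|v\|+\sum_{l<j}\int_I\|H_lv\|\Big).\tag{14}$$

If $\gamma^{(j)}=0$, then $H_jv=H_ju$. By (13),
$$H_jv=\sum_lH_jP_wH_lv=O\Big(\eta+\sum_{l<j}\|H_lv\|\Big),$$
so (14) holds again.

Induction on $j$ gives $\int_I\|v\|\le C(1+\delta\int_I\|v\|)$, with $C$ independent of $\delta$. It remains to take $\delta\le1/(2C)$. □

For a nonempty index set $J$, a *$J$-round* is a compact interval on which every $u_i$, $i\in J$, takes both a positive and a negative value.

**Lemma 3.3** *Fix $C_1>0$. Suppose that $J\ne\emptyset$ and that, on an interval $I$ of a regular path,*

$$\rho_i=\sigma_iu_i\ \text{ with constant }\sigma_i\in\{-1,1\}\quad(i\notin J),\qquad \int_I\|u_J\|\le C_1.\tag{15}$$

*Then $I$ contains boundedly many pairwise disjoint $J$-rounds.*

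**Proof.** Cutting $I$ at one point destroys at most one round of a disjoint family. We may therefore assume that $I$ is compact, of length $|I|>0$, and that $\int_I\|u_J\|\le\varepsilon_0$ for a small constant $\varepsilon_0\le1$.

*Part 1: comparison with a $\sigma$-path.* Set $\sigma_i=0$ for $i\in J$. Given $\tau_*\in I$, let $\tilde w$ be the $\sigma$-path with $\tilde w(\tau_*)=w(\tau_*)$, and let $\tilde u=u(\tilde w)$. With $\nu=1/|I|$, define

$$\beta(\tau)=\Big|\int_{\tau_*}^\tau\|u_J\|\Big|,\qquad \ell=\nu+\|u_J\|+\Lambda(w,\sigma u),\qquad \tilde\ell=\nu+\|\tilde u_J\|+\Lambda(\tilde w,\sigma\tilde u).$$

We claim that, on $I$,

$$\|u-\tilde u\|+|\Lambda(w,\sigma u)-\Lambda(\tilde w,\sigma\tilde u)|\le C\beta\ell.\tag{16}$$

Let $y=\int_{\tau_*}^\tau(u-\tilde u)\in V$, and define vectors $D>0$ and $\xi$ by

$$\begin{aligned}D_i&=\int_0^1w_i^s\tilde w_i^{1-s}ds,&\xi_i&=0&&(i\notin J),\\ D_i&=w_i(\tau_*),&\xi_i&=\int_{\tau_*}^\tau(w_i/D_i-1)u_i&&(i\in J).\end{aligned}$$

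For $i\notin J$ we have $\ln(w_i/\tilde w_i)=\sigma_iy_i$, so $D_iy_i=\sigma_i(w_i-\tilde w_i)$. It follows that

$$D(y+\xi)=\int_{\tau_*}^\tau(wu-\tilde w\tilde u)\perp V,\qquad\text{and hence}\qquad y=-P_D\xi.$$

For $i\in J$ we have $|\ln(w_i/D_i)|\le\beta$. Thus $\|\dot\xi\|\le2\beta\|u_J\|$, $\|\xi\|\le\beta^2$ and $\|y\|\le C\beta^2$. In particular, $\ln w$, $\ln\tilde w$ and $\ln D$ differ by $O(\beta)$.

Each $\dot D_i/D_i$ lies between $\sigma_iu_i$ and $\sigma_i\tilde u_i$. Lemma 2.2 therefore gives $\|\dot P_D\|\le C(\ell+\|u-\tilde u\|)$. Differentiating $y=-P_D\xi$, we find

$$\|u-\tilde u\|\le C\beta\|u_J\|+C\beta^2(\ell+\|u-\tilde u\|).$$

For small $\varepsilon_0$ this gives $\|u-\tilde u\|\le C\beta\ell$. The rest of (16) follows from the properties of $\Lambda$ stated before Lemma 2.2. We also obtain $|\ell-\tilde\ell|\le C\beta\ell\le\ell/2$.

*Part 2: the integral of $\ell$ is bounded.* By Lemma 2.4, each function $\tilde w_i/(\tilde w_i+\tilde w_j)$ has boundedly many monotone pieces. Its values lie in $(0,1)$, so $\int_I\Lambda(\tilde w,\sigma\tilde u)\le C$. By (16), $\int_I\ell\le C$.

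The function $\ell$ does not depend on $\tau_*$. Keeping $\nu$ fixed and cutting $I$ boundedly many times, we may assume that $\int_I\ell\le\varepsilon_1$ for another small constant $\varepsilon_1$.

*Part 3: records.* Put $h=u_J/\ell$ and $\tilde h=\tilde u_J/\tilde\ell$. Let $M(\tau)$ be the maximum of $\|h\|$ between $\tau_*$ and $\tau$. Then $\beta\le\varepsilon_1M$ and $\|h\|\le1$. For small $\varepsilon_1$ and every choice of $\tau_*$, (16) gives

$$\|h(\tau)-\tilde h(\tau)\|\le C\beta(\tau)\le M(\tau)/10.\tag{17}$$

By Lemma 2.4, $I$ splits into at most $K$ intervals, called *pieces*, on each of which $\|\tilde h\|$ is monotone and equals $|\tilde h_i|$ for one fixed $i\in J$. The integer $K$ is independent of $w(\tau_*)$, $\tau_*$ and $\nu$.

Call $\tau$ a *record* if $\|h(\tau)\|=M(\tau)>0$. We claim that no piece contains two records that lie on the same side of $\tau_*$ and have a $J$-round between them.

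Suppose that $\tau_*\le s_1<s_2$ are such records; the other side is symmetric. For the index $i$ of the piece, there is $s\in(s_1,s_2)$ with $h_i(s)=0$. By (17),

$$\|\tilde h(s)\|\le M(s)/10<9M(s_2)/10\le\|\tilde h(s_2)\|.$$

So $\|\tilde h\|$ is nondecreasing on the piece. Since $s_1$ is a record, $M(s)$ is attained at a record $s'\in[s_1,s]$. Then $\|\tilde h(s)\|\ge\|\tilde h(s')\|\ge9M(s)/10$, a contradiction.

*Part 4: choice of $\tau_*$.* Suppose that $I_0=I$ contains $N_0\ge2^{2K+3}$ disjoint $J$-rounds. Given an interval $I_{j-1}$ containing $N_{j-1}$ of them, let $s_j$ maximize $\|h\|$ on $I_{j-1}$. At least $(N_{j-1}-1)/2$ of these rounds lie on one side of $s_j$. Discard the one nearest to $s_j$, and let $I_j$ be the convex hull of the others on that side.

Then $N_j+3\ge(N_{j-1}+3)/2$, so the construction continues up to a nonempty interval $I_{2K+1}$. Choose $\tau_*\in I_{2K+1}$. All the points $s_1,\dots,s_{2K+1}$ are records, and any two are separated by a discarded round. At least $K+1$ lie on the same side of $\tau_*$, and two of these lie in the same piece. This contradicts Part 3. □

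We can now prove the main result.

**Theorem 3.4** *Assume (A1).*

(a) *There is $N=N(A,b,c)$ such that, for every solution of (4), $[0,\infty)$ splits into at most $N$ intervals on each of which $\operatorname{sgn}q(x(t))\in\{-1,0,1\}^n$ is constant.*

(b) *If (A2) also holds, there is $N=N(A,b,c,\hat\mu,\bar\mu)$ such that every sequence generated by (3) has $\operatorname{sgn}q^{k+1}\ne\operatorname{sgn}q^k$ for at most $N$ indices $k$.*

**Proof.** Consider a regular path, and take $\varepsilon$ from Lemma 3.2. By Lemma 3.1, time splits into boundedly many intervals of three kinds: the union of the steps starting before time $1$, single bad steps, and unions of consecutive remaining steps.

On intervals of the first two kinds, (15) holds with $J=\{1,\dots,n\}$, because their lengths and $u$ are bounded. On those of the third kind it holds with $J=\{i:u_i^*=0\}$, by Lemma 3.2. One constant $C_1$ serves for all of them.

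We show by induction on $r=|J|$ that (15) bounds the number of sign changes of every $u_i$ on $I$ by a constant $N_r$. For $r=0$ the path is a $\sigma$-path, and Lemma 2.4 applies.

Let $r>0$, and let $I'\subset I$ be a compact interval that is not a $J$-round. Some $u_j$, $j\in J$, does not change sign on $I'$. Split $I'$ into the union of its whole steps and at most two partial steps. On each part $\rho_j=\pm u_j$ with a constant sign, so (15) holds for $J\setminus\{j\}$. Hence each $u_i$ changes sign at most $3N_{r-1}+2$ times on $I'$.

Let $R$ be the bound from Lemma 3.3. If some $u_i$ changed sign $(R+1)(3N_{r-1}+4)$ times on $I$, there would be $R+1$ disjoint compact intervals with $3N_{r-1}+3$ changes each. All would be $J$-rounds, which is impossible. This completes the induction.

Thus $[0,\infty)$ splits into boundedly many intervals on which no $u_i$ changes sign. Apart from partial steps at its ends, each is a $\sigma$-path with $\sigma\in\{-1,1\}^n$, and so is each partial step. By Lemma 2.4, $\operatorname{sgn}u$ is constant on each of boundedly many intervals covering $[0,\infty)$.

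Part (a) follows from Lemma 2.6(a). For (b), we have $\operatorname{sgn}q^k=\operatorname{sgn}\int_{\tau_{k-1}}^{\tau_k}u$. This equals $\operatorname{sgn}u$ whenever the step lies in one of these intervals, which is the case for all but boundedly many steps. □

**Corollary 3.5** *Assume (A1). Every solution of (4) consists of boundedly many exact proximal paths for $\varphi_2$. On each of them there is $\sigma\in\{-1,1\}^n$ such that, for $s<t$,*

$$x(t)=\operatorname*{argmin}_{x\ge0}\Big\{c^Tx+\frac{d(x,x(s))}{t-s}\ :\ A(\sigma x)=b+e^{s-t}\big(A(\sigma x(s))-b\big)\Big\}.$$

*Moreover, the map $(x^0,t)\mapsto x(t)$ is definable. In particular, each coordinate of $x$, $p$ and $q$ has boundedly many intervals of monotonicity.*

**Proof.** On an interval where $\sigma q\ge0$, (4) gives $d\ln x/dt=\sigma A^Tp-1$ and $\frac{d}{dt}A(\sigma x)=b-A(\sigma x)$. Integration yields the optimality conditions of the stated problem.

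By Theorem 3.4, $x=x(t)$ holds exactly when there are $w^0=x^0,w^1,\dots,w^N$ and $\sigma^j\in\{-1,1\}^n$ with the following properties. Each $w^j$ is reached from $w^{j-1}$ in nonnegative time along a $\sigma^j$-path on which $\sigma^ju\ge0$, and

$$e^t=1+\sum_j\langle a,\sigma^j(w^j-w^{j-1})\rangle,\qquad x=e^{-t}w^N.$$

By Lemma 2.4, this is a definable condition. □

The dual of (2) is $\max\{b^Tp:|A^Tp|\le c\}$. Call a dual solution *lexicographically minimal* if the vector $|A^Tp|/c$, sorted in nonincreasing order, is lexicographically smallest among all dual solutions.

**Theorem 3.6** *Assume (A1). There is a unique lexicographically minimal dual solution $p^*$. Put $g^*=(A^Tp^*)/c$. Along every solution of (4),*

(a) $p(x(t))\to p^*$;

(b) $e^{(1-|g_i^*|)t}x_i(t)$ *has a finite positive limit for every $i$;*

(c) $q(x(t))\to q^*$ *and* $x(t)\to|q^*|$*, where $q^*$ solves (2) and has support $\{i:|g_i^*|=1\}$.*

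*Under (A2), the same statements hold for $p^k,x^k,q^k$, with $t$ replaced by $t_k=\sum_{j\le k}1/\mu_j$.*

**Proof.** By Lemmas 3.1 and 3.2, $\int_0^\infty\|u-u^*\|<\infty$ for some $u^*\in\mathcal U$. Since $\dot u$ is bounded, $u\to u^*$. By (12),

$$e^{-|u_i^*|\tau}w_i(\tau)\to\lambda_i\in(0,\infty).\tag{18}$$

Let $\Gamma=\|u^*\|>0$. Then $e^{-\Gamma\tau}F$ has a finite positive limit. By (7), $t-\Gamma\tau$ converges and $E\to1/\Gamma$. Hence $Eu\to u^*/\Gamma$. Define $g^*$ and $p^*$ by $g^*=A^Tp^*=u^*/\Gamma$.

We have $g(x)=Eu$, and $g^k$ is the mean of $Eu$ over $t\in[t_{k-1},t_k]$. Since $A^T$ is injective, the multipliers converge to $p^*$ in both cases. Part (b) follows from (18).

In particular, $x\to x^*$, where $x^*$ has support $\{i:|g_i^*|=1\}$. From $q=xg$, or from (5), we get $q\to q^*=x^*g^*$. Now $Aq^*=b$, $\|A^Tp^*\|=1$, and $\sum_i|q_i^*|=\langle q^*,g^*\rangle=b^Tp^*$. So $q^*$ and $p^*$ are optimal.

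It remains to identify $p^*$. Let $0\ne v\in V$ have support $S$, and put $\alpha=\|u_S^*\|$. We claim that $\|(u^*+v)_S\|>\alpha$. This is clear if $\alpha=0$. Otherwise, divide $\langle wu,v\rangle=0$ by $e^{\alpha\tau}$ and use (18) to obtain

$$\sum_{i\in S,\ |u_i^*|=\alpha}\lambda_iu_i^*v_i=0.$$

The terms are nonzero, so one is positive, and the claim follows. The vectors $u^*$ and $u^*+v$ agree outside $S$. Thus the sorted vector $|u^*|$ is strictly lexicographically smaller than that of any other point of $\mathcal A$. Every dual solution $p$ has $\Gamma A^Tp\in\mathcal A$, so $p^*$ is the unique lexicographically minimal one. □

## 4 Examples

In this section we show that the bound in Theorem 3.4(a) can be exponentially large, already for shortest paths. Here $A$ is the incidence matrix of a connected graph with the row of the sink removed, $b$ is the unit vector of the source, and $c$ gives the edge lengths.

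**Proposition 4.1** *For each $k\ge1$ there are a graph with $8k+7$ edges, positive lengths and a positive starting point for which the flow of (4) on one edge changes direction at least $2^k-1$ times.*

**Proof.** We work on $0\le\tau\le1$. By Lemma 2.6(a), the rescaled conductances $\omega_e=e^tx_e/c_e$ satisfy

$$\dot\omega_e=\omega_e|\pi_v-\pi_{v'}|/c_e,\qquad e=\{v,v'\}.$$

Here $\pi$ is the electrical potential, normalized to be $1$ at the source and $0$ at the sink. Put $z_v=\int_0^\tau\pi_v$. In all networks below, $\pi_v>0$ except at the sink.

Call a finite family of functions *realizable with $N$ edges* if it is a uniform limit of families $(\alpha_jz_{v_j}+\beta_j)_j$. Here $\alpha_j>0$, $\beta_j\in\mathbb R$, and the $v_j$ are distinct non-sink nodes of such networks with $N$ edges.

Given a network, add a node $v$. Join it to nodes $v_1,\dots,v_l$ by edges of lengths $L_j$ and conductances $\epsilon^2\omega_j$. Join it to the sink by an edge of length $1$ and conductance $\epsilon\omega_0$, with $\omega_0(0)=1$. Kirchhoff's law gives

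$$\frac{\pi_v}{\epsilon}=\frac{\sum_j\omega_j\pi_{v_j}}{\omega_0+\epsilon\sum_j\omega_j}.$$

In the rescaled variables, the differential equation is locally Lipschitz up to $\epsilon=0$. At $\epsilon=0$ the old network evolves undisturbed, $\omega_0\equiv1$, and $\omega_j=\omega_j(0)e^{z_{v_j}/L_j}$. By continuous dependence, uniformly on $[0,1]$,

$$z_v/\epsilon\to\sum_j\omega_j(0)L_j\big(e^{z_{v_j}/L_j}-1\big).\tag{19}$$

Hence, if $\Phi_1,\dots,\Phi_l$ belong to a realizable family, any positive combination of the $e^{\Phi_j}$ can be added to it with $l+1$ further edges. The same holds for positive combinations of the $\Phi_j$, because $(e^{\delta\Phi}-1)/\delta\to\Phi$ as $\delta\to0$.

A path of two equal edges realizes $\Phi=2\tau$ and $\Psi=\tau+1/2$, whose difference changes sign once. Given any realizable pair, eight further edges realize

$$\Theta=(\Phi+\Psi)/2,\qquad \Phi_+=e^\Phi+e^\Psi,\qquad \Psi_+=(2+\delta)e^\Theta.$$

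We have

$$\Phi_+-\Psi_+=e^\Theta\big(2\cosh((\Phi-\Psi)/2)-2-\delta\big).$$

Suppose that $\Phi-\Psi$ alternates in sign at $r+1$ points. For small $\delta>0$, the new difference is positive at these points and negative at $r$ zeros of $\Phi-\Psi$ between them. Thus the number of sign changes doubles. After $k$ repetitions, $8k+2$ edges realize a pair whose difference changes sign at least $2^k$ times.

Fix a network that approximates this pair closely enough to keep these changes. Add two nodes $v,v'$ as in (19), with the same small $\epsilon$, for the exponentials of the two functions. This takes four edges. For a suitable constant $\beta$, the function $z_v-z_{v'}+\beta$ changes sign at least $2^k$ times. By the mean value theorem, $\pi_v-\pi_{v'}$ changes sign at least $2^k-1$ times. These changes persist when $v$ and $v'$ are joined by an edge of sufficiently small initial conductance. □

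## 5 Conclusions

Under (A1), the undirected Physarum dynamics changes its flow directions only finitely often, with a bound independent of the starting point. Hence every network stabilizes in the sense of [2], and every trajectory converges to a single optimum with exactly determined decay rates. Under (A1) and (A2), the same conclusions hold for the proximal algorithm (3).

Our bound on the number of sign changes is not explicit, and we do not know whether it can be made to depend on $n$ alone. By Proposition 4.1, such a bound would be at least exponential. For the kernel $\varphi_1$, we have treated the continuous dynamics but not the discrete algorithm, whose steps are not exact $\sigma$-paths.

## References

[1] R. Becker, V. Bonifaci, A. Karrenbauer, P. Kolev and K. Mehlhorn, *Two results on slime mold computations*, Theoretical Computer Science, vol. 773 (2019), pp. 79-106.

[2] V. Bonifaci, K. Mehlhorn and G. Varma, *Physarum can compute shortest paths*, Journal of Theoretical Biology, vol. 309 (2012), pp. 121-133; arXiv:1106.0423.

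[3] J.-S. Chen and S. Pan, *A proximal-like algorithm for a class of nonconvex programming*, Pacific Journal of Optimization, vol. 4 (2008), pp. 319-333.

[4] R. Cominetti and J. San Martín, *Asymptotic analysis of the exponential penalty trajectory in linear programming*, Mathematical Programming, vol. 67 (1994), pp. 169-187.

[5] J. X. Cruz Neto, O. P. Ferreira, A. N. Iusem and R. D. C. Monteiro, *Dual convergence of the proximal point method with Bregman distances for linear programming*, Optimization Methods and Software, vol. 22 (2007), pp. 339-360.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[7] P. P. B. Eggermont, *Multiplicative iterative algorithms for convex programming*, Linear Algebra and its Applications, vol. 130 (1990), pp. 25-42.

[8] K. Ito, A. Johansson, T. Nakagaki and A. Tero, *Convergence properties for the Physarum solver*, arXiv:1101.5249, 2011.

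[9] M. J. D. Powell, *Some convergence properties of the modified log barrier method for linear programming*, SIAM Journal on Optimization, vol. 5 (1995), pp. 695-739.

[10] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra and its Applications, vol. 112 (1989), pp. 189-193.

[11] D. Straszak and N. K. Vishnoi, *On a natural dynamics for linear programming*, Proceedings of the ACM Conference on Innovations in Theoretical Computer Science, 2016.

[12] H. J. Sussmann, *Bounds on the number of switchings for trajectories of piecewise analytic vector fields*, Journal of Differential Equations, vol. 43 (1982), pp. 399-418.

[13] M. Teboulle, *Entropic proximal mappings with applications to nonlinear programming*, Mathematics of Operations Research, vol. 17 (1992), pp. 670-690.

[14] A. Tero, R. Kobayashi and T. Nakagaki, *A mathematical model for adaptive transport network in path finding by true slime mold*, Journal of Theoretical Biology, vol. 244 (2007), pp. 553-564.

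[15] M. J. Todd, *A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Operations Research, vol. 38 (1990), pp. 1006-1018.

[16] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Mathematical Programming, vol. 74 (1996), pp. 79-120.

[17] A. J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, Journal of the American Mathematical Society, vol. 9 (1996), pp. 1051-1094.
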